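# Asymptotic Linearity of Isotonic Calibration via Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of a mean from a labeled and an unlabeled sample when a fixed prediction score is recalibrated by isotonic regression and then averaged. Van der Laan and van der Laan (2026) proved that this estimator is asymptotically linear, with a remainder of order $n^{-2/3}$ in the labeled sample size $n$. Their proof rests on the bracketing entropy of monotone functions, chaining inequalities, and a general rate theorem for empirical risk minimizers. We give a short proof that uses none of these tools. The level sets of a monotone function are half-lines, so at each level the relevant supremum is controlled by a random walk with negative drift. Integrating over levels gives one inequality, and two applications of it give the theorem. The only maximal inequality we quote is Ville's. The argument also removes a hypothesis: a finite second moment suffices in place of sub-Gaussian or subexponential errors.

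## 1 Introduction

We consider the problem of estimating $\mathbb E[Y]$ from labeled observations $\{(X_i,Y_i)\}_{i=1}^n$, unlabeled covariates $\{\widetilde X_j\}_{j=1}^N$, and a prediction score $m(X)$ of unknown quality. Augmented inverse-probability weighting (AIPW; Robins et al., 1994) and prediction-powered inference (Angelopoulos et al., 2023) average the score and add the mean labeled residual. Van der Laan and van der Laan (2026), henceforth LL, instead fit an isotonic regression of $Y$ on $m(X)$ and average the fitted values over both samples.

The main result of LL, their Theorem 2, says that fitting the calibration map has no first-order cost. Up to a remainder $O_p(n^{-2/3})+O_p(n^{-1/3}N^{-1/2})$, their estimator equals the AIPW estimator built from the best monotone transformation of the score. The regression of $Y$ on the score need not be monotone or smooth, and the score may have any distribution. The difficulty is that the labeled sample is used twice, once to fit the map and once to average it. LL handle this by proving an $L^2$ rate for the fit and then localizing an empirical process at that rate. Both steps use entropy bounds and chaining.

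Our approach is to measure the error of the fit in $L^1$. The $L^1$ distance between two functions is the integral of the distances between their level sets, so the problem splits into one-dimensional problems, one for each level.

**Contributions.** The paper contributes three things.

First, we prove a maximal inequality for monotone functions by integrating a random-walk bound over levels (Lemma 1). It holds simultaneously at all distances from a reference function, so no localization or peeling is needed to apply it to an estimator.

Second, we deduce the theorem of LL, including its remainder rate, from two applications of this inequality (Theorem 1). Appendices A and B contain the entire proof.

Third, the proof shows that the tail condition of LL can be dropped, and that the remainder is $O_p(n^{-2/3})$ whatever the size of the unlabeled sample.

Section 2 fixes the setting. Section 3 states the results and compares the two proofs.

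### 1.1 Related work

**Calibration and plug-in inference.** The estimator, the theorem, and the algebraic form of the remainder are due to LL, whose analysis specializes that of van der Laan et al. (2024). Statement numbers and comparisons refer to the LL manuscript of April 14, 2026. A later, retitled version also allows the labeled fraction to vanish. Jankowski (2014) treats the related problem of linear functionals of a misspecified Grenander estimator. We know of no earlier proof of the LL expansion, with its remainder rate, that avoids entropy methods.

**Risk bounds for isotonic regression.** For a fixed design, Zhang (2002) and Chatterjee et al. (2015) bound the error at the design points through the min–max formula and martingale inequalities, without entropy. Kuchibhotla and Patra (2022) study random designs with heteroscedastic, heavy-tailed errors. The closest precursor of our Lemma 2 is Baraud (2026). He tests the projection inequality against the sign of the error, and thereby transfers to isotonic least squares the fixed-design $\ell_1$ bounds of Baraud and Maillard (2026), which involve only averaged moments. We test against the clipped error, which is also an admissible direction at the population projection. Truncated test functions are a familiar device in elliptic equations (Boccardo and Gallouët, 1989).

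**Level sets and offset processes.** The ingredients of Lemma 1 are known. Computing the $L^1$ error of a monotone estimator level by level goes back at least to Groeneboom (1985); see also Durot (2007). Baraud (2016) bounds empirical processes without entropy by integrating over level sets, with logarithmic factors in the monotone case. Subtracting a quadratic term in place of localizing is the offset method of Liang et al. (2015), and the form of symmetrization we use appears in Vijaykumar (2021, Lemma G.1). The exponential bound for a random walk with negative drift is classical (Ville, 1939; Kingman, 1964). What we add is the combination. We place an offset at each level and center it at the corresponding level set of the reference function. The offsets then integrate to an $L^1$ distance, and no logarithm is lost.

## 2 Two-Sample Setup

### 2.1 Data structure and notation

Write $\mathcal D_L=\{(X_i,Y_i)\}_{i=1}^n$ and $\mathcal D_U=\{\widetilde X_j\}_{j=1}^N$ for the two samples, and $\mathbb P_n^L$ and $\mathbb P_N^U$ for their empirical means. Let $P_0$ be the law of $(X,Y)$ and $P_{0,X}$ the law of $X$. The target is $\psi_0=P_0Y$. Put
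$$
M=n+N,\qquad \rho_n=n/M,\qquad \nu_n=\mathbb P_n^L-P_0 .
$$
Limits are taken as $n\to\infty$, with $N=N_n\ge1$.

**Assumption 1 (Sampling).** The samples $\mathcal D_L$ and $\mathcal D_U$ are independent of each other and i.i.d. from $P_0$ and $P_{0,X}$, respectively, and $P_0Y^2<\infty$.

The score $m$ is fixed, and $T=m(X)$. Inside a mean, a function on $\mathbb R$ is evaluated at the score. For example, $P_0(Yf)$ stands for $\int y f(m(x))\,dP_0(x,y)$. A function that depends on the data is held fixed in such an integral.

### 2.2 The isotonic-calibrated plug-in estimator

Let $\mathcal F_{\rm iso}$ be the class of nondecreasing functions $\mathbb R\to\mathbb R$, and let $\mathcal F_B$ consist of those with values in $[-B,B]$. Take
$$
\hat f\in\arg\min_{f\in\mathcal F_{\rm iso}}\mathbb P_n^L(Y-f)^2,
\qquad
f_0\in\arg\min_{f\in\mathcal F_{\rm iso}}P_0(Y-f)^2,
$$
where $\hat f$ is any minimizer chosen measurably from $\mathcal D_L$. The calibrated score is $m_n^\star=\hat f\circ m$, and its population counterpart is $m_0=f_0\circ m$. The estimator of LL is
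$$
\widehat\psi_{\rm iso}=\rho_n\,\mathbb P_n^L m_n^\star+(1-\rho_n)\,\mathbb P_N^U m_n^\star .
$$

## 3 Theory for isotonic calibration

### 3.1 Asymptotic linearity and inference

We keep the boundedness condition of LL, their Assumption 2(i). We do not use their tail condition, Assumption 2(ii).

**Assumption 2 (Boundedness).** For some $C_0<\infty$, $|\mathbb E[Y\mid T]|\le C_0$ almost surely. In addition, $\sup_x|m_n^\star(x)|=O_p(1)$.

**Theorem 1 (Asymptotic linearity).** *Under Assumptions 1 and 2,*
$$
\begin{aligned}
\widehat\psi_{\rm iso}-\psi_0={}&\rho_n(\mathbb P_n^L-P_0)\{m_0-\psi_0+\rho_n^{-1}(Y-m_0)\}\\
&+(1-\rho_n)(\mathbb P_N^U-P_{0,X})(m_0-\psi_0)+R_{n,N},
\end{aligned}\tag{1}
$$
*where $R_{n,N}=O_p(n^{-2/3})$. If also $\rho_n\to\rho_0\in(0,1)$, then $R_{n,N}=o_p(M^{-1/2})$ and*
$$
\widehat\psi_{\rm iso}-\psi_0=\rho_n\mathbb P_n^LD^L+(1-\rho_n)\mathbb P_N^UD^U+o_p(M^{-1/2}),\tag{2}
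$$
*with the mean-zero influence pair*
$$
D^L=m_0-\psi_0+\rho_0^{-1}(Y-m_0),\qquad D^U=m_0-\psi_0 .
$$

This contains Theorem 2 of LL: our hypotheses are a subset of theirs, and our remainder bound implies theirs. Their inference result follows under the same weaker hypotheses. Define $\widehat D^L$ and $\widehat D^U$ by substituting $(m_n^\star,\widehat\psi_{\rm iso},\rho_n)$ for $(m_0,\psi_0,\rho_0)$ in $D^L$ and $D^U$.

**Corollary 1 (Wald inference).** *Suppose Assumptions 1 and 2 hold and $\rho_n\to\rho_0\in(0,1)$. Let $\sigma_0^2=\rho_0\operatorname{Var}(D^L)+(1-\rho_0)\operatorname{Var}(D^U)$. Then*
$$
\sqrt M(\widehat\psi_{\rm iso}-\psi_0)\xrightarrow{d}N(0,\sigma_0^2),
\qquad
\widehat\sigma^2:=\rho_n\mathbb P_n^L(\widehat D^L)^2+(1-\rho_n)\mathbb P_N^U(\widehat D^U)^2\to_p\sigma_0^2 .
$$
*If $\sigma_0>0$, the interval $\widehat\psi_{\rm iso}\pm z_{1-\alpha/2}\widehat\sigma/\sqrt M$ therefore has asymptotic coverage $1-\alpha$.*

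**Sketch of the argument.** Let $h=\hat f-f_0$ and $\delta=n^{-1/3}$. The remainder equals $(1-\rho_n)(\mathbb P_N^U-\mathbb P_n^L)h$, and the delicate part is $\nu_nh$. Lemma 1 gives
$$
|\nu_nh|\le\delta\,(\mathbb P_n^L+P_0)|h|+O_p(\delta^2).
$$
It thus suffices to show that $h$ has $L^1$ norm $O_p(\delta)$. For this we test the two least-squares problems against $h$ clipped to $[-\delta,\delta]$ and apply Lemma 1 again. Because the clipped error is at most $\delta$, the outcome enters only through its second moment.

### 3.2 Comparison with the entropy proof

Both proofs start from the same formula for the remainder. They differ in the probabilistic steps.

| Step | Proof of LL | Present proof |
|---|---|---|
| Size of the monotone class | Bracketing entropy bound | Half-lines are nested |
| Maximal inequality | Chaining with brackets (van der Vaart and Wellner, 1996, Lemma 3.4.2) | Symmetrization and Ville's inequality |
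| Unbounded outcomes | Bernstein-norm brackets (Bibaut and van der Laan, 2019) | No separate step |
| Rate of the fit | Quadratic margin and peeling (van der Vaart and Wellner, 1996, Theorem 3.4.1) | One test direction |
| Reuse of the labeled sample | A second localized chaining bound | Lemma 1 with unit weight |

Our proof does not pass through the $L^2$ rate in Lemma 3 of LL. That rate is of independent interest, and it too follows from Lemma 1. The moment condition below is implied by the assumptions of LL.

**Proposition 1 (Isotonic $L^2$ rate).** *If Assumptions 1 and 2 hold and $P_0Y^4<\infty$, then $P_0(m_n^\star-m_0)^2=O_p(n^{-2/3})$.*

## 4 Conclusion and closing remarks

The first-order theory of the isotonic-calibrated mean follows from the optimality conditions of least squares and a bound on the maximum of a random walk. Monotonicity is used in two ways: level sets are nested, and the pointwise median of three nondecreasing functions is nondecreasing. Tied scores, jumps or flat pieces of $f_0$, heteroscedasticity, and misspecification need no separate treatment.

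**Scope.** Like the theorem of LL, ours treats the score as fixed and assumes that the fit is bounded in probability. The latter assumption is not needed for the in-sample bound of Lemma 2. It enters only when we pass from the labeled sample to the population.

## A Proof of the maximal inequality

Ville's inequality states that a nonnegative supermartingale $(L_k)$ with $L_0=1$ satisfies $\Pr(\max_kL_k\ge c)\le1/c$ for every $c>0$. We need it only for finitely many steps, where it follows by stopping at the first $k$ with $L_k\ge c$.

**Lemma 1 (Maximal inequality for monotone functions).** *Fix $B,\lambda>0$, a function $g\in\mathcal F_B$, and a weight $W=w(X,Y)$ with $P_0W^2<\infty$. There is a random variable $S\ge0$ with $\mathbb ES\le 8B/(n\lambda)$ such that, simultaneously for all $f\in\mathcal F_B$ and for both $v=f-g$ and $v=|f-g|$,*
$$
|\nu_n(Wv)|\le\lambda\,(\mathbb P_n^L+P_0)(W^2|v|)+S.\tag{3}
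$$

*Proof.* **Reduction to one level.** Let $H$ range over the half-lines $(t,\infty)$ and $[t,\infty)$, together with $\emptyset$ and $\mathbb R$. For a level $a\in[-B,B]$, define
$$
\phi_H=W\,\mathbf 1\big\{T\in H\,\triangle\,\{g>a\}\big\},
\qquad
S_a=\sup_H\big\{|\nu_n\phi_H|-\lambda(\mathbb P_n^L+P_0)\phi_H^2\big\}.
$$
The choice $H=\{g>a\}$ shows that $S_a\ge0$. By dominated convergence, the supremum may be restricted to $H=(q,\infty)$ with $q$ rational, so $S_a$ is jointly measurable in $a$ and the data. Set $S=\int_{-B}^BS_a\,da$.

For $f\in\mathcal F_B$, let $\Delta_a=\mathbf 1\{f>a\}-\mathbf 1\{g>a\}$. Then
$$
f-g=\int_{-B}^B\Delta_a\,da,\qquad |f-g|=\int_{-B}^B|\Delta_a|\,da .
$$
The sets $H=\{f>a\}$ and $\{g>a\}$ are nested, so $W|\Delta_a|=\phi_H$ and $W\Delta_a$ is either $\phi_H$ or $-\phi_H$. Hence
$$
|\nu_n(W\Delta_a)|=\big|\nu_n(W|\Delta_a|)\big|\le\lambda(\mathbb P_n^L+P_0)(W^2|\Delta_a|)+S_a .
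$$
Integrating over $a$ gives (3). It remains to show that $n\,\mathbb ES_a\le4/\lambda$.

**Symmetrization.** Let $\phi_{H,i}$ be the value of $\phi_H$ at observation $i$, and $\phi'_{H,i}$ its value at observation $i$ of an independent copy of $\mathcal D_L$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of both samples. Then
$$
\begin{aligned}
n\,\mathbb ES_a
&\le\mathbb E\sup_H\Big\{\Big|\sum_i(\phi_{H,i}-\phi'_{H,i})\Big|-\lambda\sum_i\big(\phi_{H,i}^2+\phi_{H,i}'^{\,2}\big)\Big\}\\
&\le2\,\mathbb E\sup_H\Big\{\Big|\sum_i\varepsilon_i\phi_{H,i}\Big|-\lambda\sum_i\phi_{H,i}^2\Big\}.
\end{aligned}\tag{4}
$$
The first line is Jensen's inequality. For the second, swap observation $i$ with its copy whenever $\varepsilon_i=-1$. This preserves the joint law and the sum of squares, and multiplies the $i$th difference by $\varepsilon_i$. Now apply the triangle inequality.

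**A random walk with negative drift.** Condition on $\mathcal D_L$. List the observations with $g(T_i)>a$ by increasing score, and the remaining ones by decreasing score, breaking ties by index. The observations with scores in $H\triangle\{g>a\}$ form an initial segment of one of these lists. With two lists and two signs for the absolute value, the last supremum in (4) is at most a sum of four variables, each distributed as
$$
V=\max_{k\ge0}\sum_{j\le k}(\varepsilon_jw_j-\lambda w_j^2)\ \ge0
$$
for some fixed finite sequence $(w_j)$. Since $\cosh(2\lambda w)\le e^{2\lambda^2w^2}$, the process
$$
L_k=\exp\Big\{2\lambda\sum_{j\le k}(\varepsilon_jw_j-\lambda w_j^2)\Big\}
$$
is a supermartingale with $L_0=1$. Ville's inequality gives $\Pr(V\ge s)\le e^{-2\lambda s}$, so $\mathbb EV\le1/(2\lambda)$. By (4), $n\,\mathbb ES_a\le2\cdot4/(2\lambda)=4/\lambda$. □

## B Proof of asymptotic linearity

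**Proof conventions.** Write
$$
h=\hat f-f_0,\qquad \xi=Y-f_0(T),\qquad \delta=n^{-1/3}.
$$
We always apply Lemma 1 with $\lambda=\delta$, so that $\mathbb ES\le8B\delta^2$.

We may assume $|f_0|\le C_0$ everywhere. Indeed, $f_0$ minimizes $P_0(\mathbb E[Y\mid T]-f)^2$ over $\mathcal F_{\rm iso}$. Clipping it to $[-C_0,C_0]$ preserves monotonicity and strictly lowers the integrand almost everywhere on $\{|f_0(T)|>C_0\}$. That event is therefore null, and we replace $f_0$ by its clipped version.

Suppose $u(T)$ is bounded and both $f_0+u$ and $\hat f-u$ are nondecreasing. By convexity, $f_0+tu$ and $\hat f-tu$ lie in $\mathcal F_{\rm iso}$ for $t\in[0,1]$. Differentiating the population and empirical risks along these paths at $t=0$ gives
$$
P_0(\xi u)\le0\le\mathbb P_n^L\{(\xi-h)u\}.\tag{5}
$$
Taking $u=\pm1$ shows that $P_0m_0=\psi_0$ and $\mathbb P_n^Lm_n^\star=\mathbb P_n^LY$.

**Lemma 2 (In-sample $L^1$ rate).** *If Assumption 1 holds and $|\mathbb E[Y\mid T]|\le C_0$ almost surely, then*
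$$
\mathbb E\,\mathbb P_n^L|h|\le(9+8C_0+2P_0\xi^2)\,n^{-1/3}.
$$

*Proof.* Let $u=\operatorname{med}(-\delta,h,\delta)$, where $\operatorname{med}$ is the pointwise median. The functions
$$
f_0+u=\operatorname{med}(f_0-\delta,\ \hat f,\ f_0+\delta),
\qquad
\hat f-u=\operatorname{med}(\hat f-\delta,\ f_0,\ \hat f+\delta)
$$
are nondecreasing, so (5) applies. Moreover, $|u|\le\delta$ and $hu\ge\delta|h|-\delta^2$. Use (5), and then Lemma 1 with $W=\xi$, $g=f_0$, $f=f_0+u$, and $B=C_0+1$:
$$
\delta\,\mathbb P_n^L|h|-\delta^2\ \le\ \mathbb P_n^L(hu)\ \le\ \nu_n(\xi u)\ \le\ \delta^2(\mathbb P_n^L+P_0)\xi^2+S .
$$
Take expectations and divide by $\delta$. □

*Proof of Theorem 1.* Since $\mathbb P_n^Lm_n^\star=\mathbb P_n^LY$,
$$
\widehat\psi_{\rm iso}-\psi_0=\nu_nY+(1-\rho_n)(\mathbb P_N^U-\mathbb P_n^L)m_n^\star .
$$
The two leading terms of (1) sum to the same expression with $m_0$ in place of $m_n^\star$. Therefore
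$$
R_{n,N}=(1-\rho_n)(\mathbb P_N^U-P_{0,X})h-(1-\rho_n)\,\nu_nh.\tag{6}
$$

**The labeled term.** Fix $B>C_0$ and let $A_B=\{\sup_x|m_n^\star(x)|\le B\}$. On $A_B$, the function $\hat f$ agrees on the range of $m$ with its clipped version in $\mathcal F_B$. Lemma 1 with $W=1$ and $g=f_0$ thus gives, on $A_B$,
$$
\max\big\{|\nu_nh|,\ P_0|h|-\mathbb P_n^L|h|\big\}\le\delta\,(\mathbb P_n^L+P_0)|h|+S,
\qquad S=O_p(\delta^2).
$$
For $n\ge8$ we have $\delta\le1/2$, so the bound on the second entry yields $P_0|h|\le3\,\mathbb P_n^L|h|+2S$. Lemma 2 and the bound on the first entry now give, on $A_B$,
$$
P_0|h|=O_p(\delta),\qquad \nu_nh=O_p(\delta^2).\tag{7}
$$
By Assumption 2, $\limsup_n\Pr(A_B^c)\to0$ as $B\to\infty$. Hence (7) holds without the restriction to $A_B$.

**The unlabeled term.** Given $\mathcal D_L$, the first term of (6) has mean zero. Because $M^2\ge4nN$, its conditional variance is at most
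$$
\frac N{M^2}\,P_0h^2\le\frac1{4n}\,\sup_x|h(m(x))|\;P_0|h|=O_p(\delta^4).
$$
By the conditional Chebyshev inequality, this term is $O_p(\delta^2)$. Together with (7), this proves $R_{n,N}=O_p(n^{-2/3})$.

Finally, suppose $\rho_n\to\rho_0\in(0,1)$. Then $M\asymp n$, so $R_{n,N}=o_p(M^{-1/2})$. Since $P_0m_0=\psi_0$, the variables $\xi$, $D^L$, and $D^U$ have mean zero. The leading terms of (1) and (2) differ by $(1-\rho_n/\rho_0)\,\mathbb P_n^L\xi=o_p(n^{-1/2})$, which proves (2). □

## C Proofs of Wald inference and the $L^2$ rate

Neither proof in this appendix is needed for Theorem 1. The first is the routine deduction also made by LL.

*Proof of Corollary 1.* The limit law follows from (2), the central limit theorem in each sample, and independence.

By Assumption 2, Lemma 2, and (7), both $\mathbb P_n^Lh^2$ and $P_0h^2$ are $o_p(1)$. Markov's inequality given $\mathcal D_L$ then shows that $\mathbb P_N^Uh^2=o_p(1)$. Consequently, the differences
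$$
\widehat D^U-D^U=h-(\widehat\psi_{\rm iso}-\psi_0),
\qquad
\widehat D^L-D^L=(1-\rho_n^{-1})h-(\widehat\psi_{\rm iso}-\psi_0)+(\rho_n^{-1}-\rho_0^{-1})\xi
$$
have norms $o_p(1)$ in $L^2(\mathbb P_N^U)$ and $L^2(\mathbb P_n^L)$, respectively. The triangle inequality and the law of large numbers give $\widehat\sigma^2\to_p\sigma_0^2$. Coverage follows from Slutsky's theorem. □

*Proof of Proposition 1.* Let $Q=\mathbb P_n^L+P_0$. As before, it suffices to work on $A_B$ for a fixed $B>C_0$. Taking $u=h$ in (5) gives $\mathbb P_n^Lh^2\le\nu_n(\xi h)$. Therefore
$$
Qh^2=2\,\mathbb P_n^Lh^2-\nu_n(h^2)\le\nu_n(2\xi h-h^2)=2\,\nu_n\{(Y+B)h\}-\nu_nv,
$$
where $v=(\hat f+B)^2-(f_0+B)^2$. On the range of $m$, both squares agree with members of $\mathcal F_{4B^2}$, and $|v|\le4B|h|$. Apply Lemma 1 to the first term with $W=Y+B$ and $g=f_0$, and to the second with $W=1$ and $g=(f_0+B)^2$. By the Cauchy–Schwarz inequality and $P_0Y^4<\infty$,
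$$
Qh^2\le\delta\,Q\big[\{2(Y+B)^2+4B\}\,|h|\big]+O_p(\delta^2)\le O_p(\delta)\,(Qh^2)^{1/2}+O_p(\delta^2).
$$
Solving this quadratic inequality gives $P_0h^2\le Qh^2=O_p(n^{-2/3})$. □
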